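\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\CN}{\mathcal{CN}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
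\numberwithin{equation}{section}

\begin{document}

\title[Sampling Limits in Fading MIMO Channels]
{Sampling Limits for Stochastic Semidefinite Programming in Fading MIMO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well the transmit covariance matrices of a fading multi-antenna network can be learned when a receiver with $N$ antennas sees only $S$ signal samples per fading block.
After $n$ blocks, the minimax gap to the ergodic sum capacity is of order $1$ if $S<N$, $(\log n)/n$ if $S=N$, $(\log\log n)/n$ if $S=N+1$, and $1/n$ if $S\geq N+2$.
We also find the fraction of capacity that $S$ samples guarantee for arrays of every size.
If the received covariance has its spectrum in $[1,\Lambda]$ and the largest transmitter has $M$ antennas, this fraction is exactly
\[
\tfrac1M+\bigl(1-\tfrac1M\bigr)\tanh^2\bigl((S+1)\artanh\Lambda^{-1/2}\bigr).
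\]
Finally, we show that a change of feedback makes discounted exponential learning converge almost surely with $S=N$ samples, the least number with which any method can approach capacity.
\end{abstract}

\maketitle

\section{Introduction}

Choosing the transmit covariance matrices of a multiple-input and multiple-output (MIMO) network is a semidefinite program.
Under fading, its objective is an expectation over a law that the users seldom know, so online methods work with estimated gradients.
These gradients involve the inverse of the covariance matrix $W$ of the received signal.
Gaujal and Mertikopoulos \cite{GM} analyzed one such method, discounted exponential learning (DXL), and applied it in two settings.
In the first, the channels fade and the receiver knows $W$ exactly.
In the second, the channels are static and a receiver with $N$ antennas estimates $W^{-1}$ from $S>N+1$ samples.

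The condition $S>N+1$ comes from a particular estimator, and in a static channel it can be met by pooling samples over time.
When fading and sampling occur together, every block has its own $W$ and the samples cannot be pooled in this way.
We therefore ask: \emph{what can be learned from $S$ samples per fading block, by any method, and how fast?}

Our first result determines the minimax rate of convergence for every $S$.
Capacity can be learned if and only if $S\geq N$.
The condition $S>N+1$ turns out to be exactly the condition for the rate $1/n$, and the two intermediate values of $S$ cost factors of $\log\log n$ and $\log n$.
Our second result concerns large arrays, where $S<N$.
It gives a closed formula for the fraction of capacity that can still be guaranteed.
Taken together, they say that samples per block behave like iterations of the conjugate gradient method: $N$ of them solve the problem, and for large $N$ the error is governed by a Chebyshev polynomial.

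The closest optimization results assume that good feedback is available.
Mertikopoulos and Moustakas \cite{MM} obtain a gap of order $n^{-1/2}$ for matrix exponential learning from unbiased gradients with finite variance, which the inverse sample covariance provides only if $S\geq N+2$.
Yu and Neely \cite{YN} allow bounded channel errors of size $\delta$ and approach the optimum to within $O(\delta)$.
Our observation model is that of Kammoun, Couillet, Najim and Debbah \cite{KCND}, who estimate the mutual information of a fixed input as $S,N\to\infty$ with $\liminf S/N>1$.
For one fixed covariance matrix, the cost of finite training has been studied in adaptive beamforming \cite{RMB,CCS} and in precision matrix estimation \cite{Eld}.
We know of no earlier converse for covariance learning from sampled fading blocks.

Several of our tools come from statistics.
Pairing polynomial estimators with moment-matching lower bounds goes back to \cite{LNS,CL}, and logarithmic corrections to parametric rates are known for normal mixtures \cite{Kim}.
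Kong and Valiant \cite{KV} combine unbiased estimates of covariance powers with a polynomial approximation of $1/x$, as we do for $S<N$.
Deconvolution of nonsingular Wishart mixtures is studied in \cite{HKKR}, and it is known in diffusion imaging that rank-one measurements do not determine a law on positive-definite matrices \cite{Wes}.
To pass from estimation to an exact capacity guarantee, we also prove a sharp inequality for choosing a transmit covariance when the gradient is known only up to a factor in the semidefinite order (Lemma~\ref{lem:robust}).

Section~\ref{sec:problem} describes the model, Section~\ref{sec:results} contains the two main theorems, and Section~\ref{sec:applications} applies them to distributed learning and to sample budgets.

\section{Problem Formulation and Preliminaries}
\label{sec:problem}

\subsection{The core problem}

There are $K$ transmitters, the $k$-th with $M_k$ antennas, labeled so that $M:=M_1=\max_kM_k$.
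We assume $M\geq2$, since otherwise there is nothing to optimize.
A transmit profile is an element $X=(X_1,\dots,X_K)$ of
\[
\cX=\prod\nolimits_k\{X_k\in\C^{M_k\times M_k}:X_k\succeq0,\ \tr X_k=1\}.
\]
In each block, a state $(H,\Sigma)=(H_1,\dots,H_K,\Sigma)$ is drawn from an unknown law $\mu$, independently of the past.
The receiver then observes
\begin{equation}
y_s=\sum\nolimits_kH_kx_{k,s}+z_s\in\C^N,\qquad s=1,\dots,S,
\end{equation}
where, given the state, the vectors $x_{k,s}\sim\CN(0,X_k)$ and $z_s\sim\CN(0,\Sigma)$ are independent.
Transmit powers are absorbed in the $H_k$, and $\Sigma$ is the covariance of noise plus outside interference.%
\footnote{This is the channel model of \cite{GM} with the non-adapting users collected in $\Sigma$. Any $\Sigma\succeq I$ can be produced by white noise and $N$ single-antenna users.}
The samples thus have covariance
\[
W(X)=\Sigma+\cA X,\qquad\text{where }\cA X=\sum\nolimits_kH_kX_kH_k^\dag.
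\]

\begin{assumption}
\label{asm}
For a known $\Lambda>1$, almost surely, $I\preceq\Sigma\preceq W(X)\preceq\Lambda I$ for all $X\in\cX$.
\end{assumption}

Let $\cP$ be the set of laws that satisfy Assumption~\ref{asm}.
The problem is to maximize the ergodic sum rate
\begin{equation}
\tag{RM}
R(X)=\ex[\log\det W(X)-\log\det\Sigma]
\end{equation}
over $\cX$.
We write $X^*$ for a maximizer and $R^*=R(X^*)$ for the sum capacity.
The gradient $V(X)$ of $R$ has components $V_k(X)=\ex[H_k^\dag W(X)^{-1}H_k]$.
Since $R$ is concave on tuples of positive-semidefinite matrices and $R(0)=0$, we have
\begin{equation}
\label{eq:concave}
\varrho R^*-R(X)\leq R(\varrho X^*)-R(X)\leq\langle V(X),\varrho X^*-X\rangle
\qquad\text{for }0\leq\varrho\leq1.
\end{equation}
Here $\langle\cdot,\cdot\rangle$ is the trace inner product, and $\|\cdot\|$ will denote its norm.

\subsection{Learners and performance criteria}

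A \emph{learner} with horizon $n$ chooses a profile in each block, observes $H$ and $y_1,\dots,y_S$, and after $n$ blocks outputs some $\hat X_n\in\cX$.
It may be centralized and randomized, and it has unlimited memory.
We study the minimax gap
\[
\gap(n)=\inf_{\text{learners}}\ \sup_{\mu\in\cP}\ \bigl(R^*-\ex R(\hat X_n)\bigr)
\]
and the \emph{guaranteed efficiency} $\eff$.
The latter is the supremum of the $\varrho\in[0,1]$ for which some sequence of learners satisfies $\liminf_n\ex R(\hat X_n)\geq\varrho R^*$ for every $\mu\in\cP$.

Let $Z=(z_1,\dots,z_S)\in\C^{N\times S}$.
A learner that is given $(H,Z)$ can generate the transmitted symbols and the $y_s$ by itself.
In our converses we therefore treat $\hat X_n$ as a randomized function of $n$ independent copies of $(H,Z)$.
In particular, they remain valid if the receiver decodes and cancels the users' signals.

Throughout, $(a)_j=a(a+1)\cdots(a+j-1)$.
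The letter $C$ and the symbol $\asymp$ refer to positive constants that depend only on $S$, $N$, $\Lambda$, $K$ and the $M_k$.

\section{Algorithms and Results}
\label{sec:results}

\subsection{Learning with at least as many samples as antennas}

Suppose that $S\geq N$, and set $\nu=S-N+1$ and $\Xi=\sum_sy_sy_s^\dag$.
The matrix $\Xi^{-1}$ has heavy tails when $\nu$ is small, so we replace inversion by a truncated series.
Let
\[
L_j(x)=\sum_{i=0}^j\binom ji\frac{(-x)^i}{(\nu)_i}
\]
be the Laguerre polynomials, normalized by $L_j(0)=1$.
They are orthogonal for the Gamma law of shape $\nu$ and scale $1$, with squared norms $j!/(\nu)_j$ \cite[\S5.1]{Sze}.
Fix unit vectors $u_1,\dots,u_{N^2}$ such that the $u_iu_i^\dag$ form a basis of the Hermitian matrices, and let $(E_i)$ be the dual basis.
The \emph{Laguerre feedback} of degree $d\geq1$ is
\begin{equation}
\label{eq:Laguerre}
\hat P_d=\frac1\Lambda\sum_{i=1}^{N^2}\sum_{j=0}^dL_j\Bigl(\frac1{\Lambda\,u_i^\dag\Xi^{-1}u_i}\Bigr)E_i.
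\end{equation}
The resulting gradient estimate is $\cA^*\hat P_d=(H_k^\dag\hat P_dH_k)_k$.

The curvature of $R$ may be arbitrarily small, so we also learn a metric.
Let $B=\cA^*\cA/(K\Lambda^2)$, an operator on the real space of Hermitian tuples.
Assumption~\ref{asm} gives $H_k^\dag H_k\preceq\Lambda I$, so $0\preceq B\preceq I$.
For an operator $Q\succeq0$, write $\|\Delta\|_Q^2=\langle\Delta,Q\Delta\rangle$.

\begin{algo}
\label{alg}
Let $m=\lfloor n/2\rfloor$ and $d=\lceil\Lambda\log n\rceil$.
\begin{enumerate}
\item Use $m$ blocks to form $Q=(I+B_1+\dots+B_m)/m$.
\item Start from any $X(1)\in\cX$. For $t=1,\dots,m$, play $X(t)$ in a new block, compute $\hat V(t)=\cA^*\hat P_d$ from that block, and set
\[
X(t+1)=\proj_Q\Bigl[X(t)+\frac4{t+1}Q^{-1}\hat V(t)\Bigr],
\]
where $\proj_Q$ is the projection onto $\cX$ for $\|\cdot\|_Q$.
\item Output $\hat X_n=\frac2{m(m+1)}\sum_{t=1}^mtX(t)$.
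\end{enumerate}
\end{algo}

Our first main result is that no learner improves on the order of this algorithm.

\begin{theorem}
\label{thm:rates}
For every $\Lambda>1$, as $n\to\infty$,
\[
\gap(n)\asymp
\begin{cases}
1&\text{if }S<N,\\
(\log n)/n&\text{if }S=N,\\
(\log\log n)/n&\text{if }S=N+1,\\
1/n&\text{if }S\geq N+2.
\end{cases}
\]
For $S\geq N$, these rates are attained by Algorithm~\ref{alg}.
\end{theorem}

\begin{remark}
The upper bound needs no strong concavity and no assumption on the rank of $X^*$.
The lower bound for $S\geq N$ already holds for one user whose channel law is known, facing one independent single-antenna interferer.
\end{remark}

\begin{remark}
The Gamma law in the proof of Lemma~\ref{lem:feedback} shows that $(S-N)\Xi^{-1}$ is unbiased for $W^{-1}$ when $S\geq N+1$, and that it has finite variance exactly when $S\geq N+2$.
(The constant $S-N-1$ in \cite{GM,MM} is the one for real samples.)
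At $S=N$, the matrix $\Xi^{-1}$ does not even have a mean.
\end{remark}

The three rates come from the single quantity
\[
v(d)=\sum\nolimits_{j=1}^dj^{N-S},\qquad d\asymp\log n.
\]
We first show that $v(d)$ bounds the variance of the feedback, and deduce the upper bound.
We then construct two laws that cannot be reliably distinguished in $n$ blocks, although their gradients differ by an amount of order $\sqrt{v(d)/n}$.
The case $S<N$ is treated in Section~\ref{sec:few}.

\begin{lemma}
\label{lem:feedback}
If $S\geq N$ and the $y_s$ are independent with law $\CN(0,W)$, where $I\preceq W\preceq\Lambda I$, then
\[
\|\ex\hat P_d-W^{-1}\|\leq Ce^{-d/\Lambda}
\qquad\text{and}\qquad
\ex\|\hat P_d\|^2\leq Cv(d).
\]
\end{lemma}

\begin{proof}
Let $u$ be a unit vector and $\theta=u^\dag W^{-1}u$.
It is classical that $1/(u^\dag\Xi^{-1}u)$ has the Gamma law of shape $\nu$ and scale $1/\theta$ \cite{CG}.
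Indeed, for $u=e_1$, it is the squared distance from the first row of $(y_1,\dots,y_S)$ to the span of the other $N-1$ rows.
The first row is a linear combination of those rows plus an independent $\CN(0,\theta^{-1}I_S)$ vector, which gives the stated law.

Hence $\xi=1/(\Lambda u^\dag\Xi^{-1}u)$ has scale $s=1/(\Lambda\theta)\in[1/\Lambda,1]$.
From $\ex\xi^i=(\nu)_is^i$ we get $\ex L_j(\xi)=(1-s)^j$, so $\hat\theta=\Lambda^{-1}\sum_{j\leq d}L_j(\xi)$ satisfies
\[
|\ex\hat\theta-\theta|=\theta(1-s)^{d+1}\leq e^{-d/\Lambda}.
\]
The density of $\xi$ is at most $s^{-\nu}\leq\Lambda^\nu$ times the Gamma density of scale $1$.
By orthogonality, $\ex\hat\theta^2\leq\Lambda^{\nu-2}\sum_{j\leq d}j!/(\nu)_j\leq Cv(d)$.
Apply these bounds to each $u_i$, and use $W^{-1}=\sum_i(u_i^\dag W^{-1}u_i)E_i$.
\end{proof}

\begin{proposition}
\label{prop:upper}
For $S\geq N$, $n\geq2$ and every $\mu\in\cP$, Algorithm~\ref{alg} satisfies $R^*-\ex R(\hat X_n)\leq Cv(d)/n$.
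\end{proposition}

\begin{proof}
Let $\bar B=\ex B$ and $D=\sum_kM_k^2$.
We begin by comparing $Q$ with $\bar B$.
Take a further independent copy $B_{m+1}$, and let $Q'=mQ+B_{m+1}\preceq2mQ$.
The usual exchangeability argument gives
\begin{equation}
\label{eq:trace}
\ex\tr(Q^{-1}\bar B)\leq2m\,\ex\tr(Q'^{-1}B_{m+1})
=\frac{2m}{m+1}\ex\tr\bigl(Q'^{-1}(Q'-I)\bigr)\leq2D.
\end{equation}
In the other direction, we use the inequality $\ex\tr e^{A+B}\leq\tr e^{A+\log\ex e^B}$, valid for fixed self-adjoint $A$ and random self-adjoint $B$ \cite[Corollary 3.3]{Tro}.
Here $e^B\preceq I+2B$, so $\log\ex e^B\preceq2\bar B$.
Iterating gives $\ex\tr\exp(\sum_{i\leq m}B_i-2m\bar B)\leq D$.
Thus $\zeta=1+\max\{0,\lambda_{\max}(\sum_{i\leq m}B_i-2m\bar B)\}$ satisfies
\begin{equation}
\label{eq:metric}
Q\preceq2\bar B+(\zeta/m)I,\qquad\ex\zeta\leq1+D.
\end{equation}

The second derivative of $R$ in a direction $\Delta$ is
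\[
-\ex\|W^{-1/2}(\cA\Delta)W^{-1/2}\|^2\leq-\Lambda^{-2}\ex\|\cA\Delta\|^2\leq-\|\Delta\|_{\bar B}^2.
\]
Since $\cX$ is bounded, it follows from \eqref{eq:metric} that
\begin{equation}
\label{eq:strong}
R^*-R(X)\leq\langle V(X),X^*-X\rangle-\tfrac14\|X^*-X\|_Q^2+C\zeta/m.
\end{equation}

Let $\ex'$ denote expectation given the first $m$ blocks, and put $a_t=\ex'\|X(t)-X^*\|_Q^2$.
We have $\|\cA^*\hat P_d\|_{Q^{-1}}^2\leq K\Lambda^2\|\hat P_d\|^2\tr(Q^{-1}B)$.
Applying Lemma~\ref{lem:feedback} conditionally on the past and the current state, we get
\[
\ex'\|\hat V(t)\|_{Q^{-1}}^2\leq\sigma^2:=Cv(d)\tr(Q^{-1}\bar B).
\]
By the same lemma, the conditional bias of $\hat V(t)$ is at most $C/n$.
With $\gamma_t=4/(t+1)$, nonexpansiveness of the projection gives
\[
a_{t+1}\leq a_t-2\gamma_t\ex'\langle\hat V(t),X^*-X(t)\rangle+\gamma_t^2\sigma^2.
\]
Combining this with \eqref{eq:strong} and $\zeta\geq1$, we obtain
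\[
R^*-\ex'R(X(t))\leq\frac{(t-1)a_t-(t+1)a_{t+1}}8+\frac{2\sigma^2}{t+1}+\frac{C\zeta}m.
\]
As in \cite{LSB}, the first term telescopes after multiplication by $t$.
By concavity, $R^*-\ex'R(\hat X_n)\leq(4\sigma^2+C\zeta)/m$.
Taking expectations and using \eqref{eq:trace} and \eqref{eq:metric} completes the proof.
\end{proof}

For the lower bound, let $\omega_j=(N)_j/(S)_j$ and $\Omega_d=\sum_{j=1}^d\omega_j$.
When $S\geq N$, we have $\omega_j=\prod_{i=N}^{S-1}i/(i+j)$.
Hence $\omega_j\leq1$, $\omega_j\asymp j^{N-S}$ for $j\geq1$, and $\Omega_d\asymp v(d)$.
Fix $r=\min\{1/200,(\Lambda-1)/2\}$.

\begin{lemma}
\label{lem:moments}
For each $d\geq1$, there is a signed measure $\eta$ on $[0,r]$ of total variation $\|\eta\|\leq(100/r)^d$ whose moments $c_j=\int(-t)^j\,d\eta(t)$ satisfy
\[
c_0=0,\qquad c_j=\omega_j\quad(1\leq j\leq d),\qquad c_j=0\quad(d<j\leq2d).
\]
Moreover, $\sum_{j>d}|c_j|$ and $\sum_{j>d}c_j^2/\omega_j$ tend to $0$ as $d\to\infty$.
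\end{lemma}

\begin{proof}
Let $f(t)=\sum_jf_jt^j$ have degree at most $2d$ and be bounded by $1$ on $[0,r]$.
Bernstein's ellipse inequality gives $|f(z)|\leq\max_\pm|w\pm\sqrt{w^2-1}|^{2d}$ for complex $z$, where $w=2z/r-1$.
On the circle $|z|=r$, this is at most $(3+\sqrt{10})^{2d}\leq49^d$.
Cauchy's estimate then gives $|f_j|\leq49^dr^{-j}$.
So the functional $f\mapsto\sum_{j=1}^d(-1)^j\omega_jf_j$ has norm at most $d(49/r)^d\leq(100/r)^d$.
The Hahn--Banach and Riesz theorems provide $\eta$.
For $j>2d$ we have $|c_j|\leq\|\eta\|r^j\leq2^{-d}r^{j-2d}$, which implies the last claim.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $S\geq N$ and $d=\lfloor\log n/(4\log(100/r))\rfloor$.
Then $\gap(n)\geq v(d)/(Cn)$ for all large $n$.
\end{proposition}

\begin{proof}
Let $\delta=(16n\Omega_d)^{-1/2}$, and take $\eta=\eta^+-\eta^-$ from Lemma~\ref{lem:moments}.
Then $\delta\|\eta\|\to0$.
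Let $\pi_0$ be $\delta\eta^-$, completed to a probability law by an atom at $0$, and let $\pi_1=\pi_0+\delta\eta$.
For large $n$, both are probability laws and $\pi_0(\{0\})\geq1/2$.
Under hypothesis $i\in\{0,1\}$, let
\[
\Sigma=I+t\,uu^\dag,
\]
where $t\sim\pi_i$ and $u$ is an independent uniform unit vector in $\C^N$.

\emph{The hypotheses are hard to distinguish.}
Let $f_\Sigma$ be the density of $Z$ given $\Sigma$, and let $\bar f_t$ be its average over $u$.
Gaussian integration gives
\[
\int\frac{f_\Sigma f_{\Sigma'}}{f_I}
=\det\bigl(I-(\Sigma-I)(\Sigma'-I)\bigr)^{-S}
=\bigl(1-tt'|u^\dag u'|^2\bigr)^{-S}.
\]
Since $\ex|u^\dag u'|^{2j}=j!/(N)_j$, we get $\int\bar f_t\bar f_{t'}/f_I=\sum_{j\geq0}(tt')^j/\omega_j$.
The density of $Z$ under hypothesis $0$ is at least $f_I/2$.
So, for large $n$, the $\chi^2$ divergence of the law of $Z$ under hypothesis $1$ from its law under hypothesis $0$ is at most
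\[
2\delta^2\sum\nolimits_jc_j^2/\omega_j=2\delta^2(\Omega_d+o(1))\leq\frac1{4n}.
\]
The relative entropy for $n$ blocks is thus at most $1/4$.
By Pinsker's inequality, the total variation distance is at most $1/2$.

\emph{The optimal profiles differ.}
Let $\theta=(\Sigma^{-1})_{11}\in[1/(1+r),1]$, and define
\[
g_i(s)=\ex_i\frac\theta{1+s\theta},\qquad
b=\frac{r\,g_0(r)}{g_0(0)}\in\Bigl[\frac r{1+r},r\Bigr].
\]
Under both hypotheses, let $H_1$ be $\sqrt r\,e_1e_1^\top$ or $\sqrt b\,e_1e_2^\top$ with equal probabilities, independently of $\Sigma$.
Let the other channels vanish.
Assumption~\ref{asm} holds because $1+2r\leq\Lambda$.
With $x=(X_1)_{22}$, the rate under hypothesis $i$ is at most
\[
\phi_i(x)=\tfrac12\ex_i\bigl[\log(1+r\theta(1-x))+\log(1+b\theta x)\bigr],
\]
with equality when $X_1=\diag(1-x,x,0,\dots,0)$.
On $[0,1]$ we have $-1\leq\phi_i''\leq-r^2/4$.
Our choice of $b$ gives $\phi_0'(0)=0$ and
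\[
2\phi_1'(0)=b\,(g_1-g_0)(0)-r\,(g_1-g_0)(r).
\]
Put $w=|e_1^\dag u|^2$, so that $\ex w=1/N$.
The Sherman--Morrison formula gives
\[
\frac\theta{1+s\theta}
=e_1^\dag(I+se_1e_1^\dag+tuu^\dag)^{-1}e_1
=\frac1{1+s}+\sum_{j\geq1}\frac{(-t)^jw}{(1+s)^2}\Bigl(1-\frac{sw}{1+s}\Bigr)^{j-1}.
\]
Integrating against $\delta\eta$ and using $c_j=\omega_j>0$ for $1\leq j\leq d$, we find
\[
(g_1-g_0)(0)=\frac\delta N(\Omega_d+o(1)),\qquad
(g_1-g_0)(r)\leq\frac\delta{N(1+r)^2}(\Omega_d+o(1)).
\]
As $b\geq r/(1+r)$ and $\Omega_d\geq N/S$, it follows that $\phi_1'(0)\geq\epsilon:=r^2\delta\Omega_d/(4N)$ for large $n$.

Thus $\phi_0$ is maximized at $x_0=0$, and $\phi_1$ is maximized at some $x_1\geq\epsilon$.
For any profile, the losses under the two hypotheses add up to at least
\[
\frac{r^2}8\bigl[(x-x_0)^2+(x-x_1)^2\bigr]\geq\frac{r^2\epsilon^2}{16}.
\]
By the total variation bound, the expected losses of any learner add up to at least $r^2\epsilon^2/32$.
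Finally, $\epsilon^2\asymp\Omega_d/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rates}]
For $d\asymp\log n$, the sum $v(d)$ is of order $\log n$, $\log\log n$ or $1$ according as $S=N$, $S=N+1$ or $S\geq N+2$.
These cases follow from Propositions~\ref{prop:upper} and~\ref{prop:lower}.
In all cases, $\gap(n)$ is nonincreasing and at most $N\log\Lambda$.
If it tends to $0$, then $\eff=1$.
For $S<N$, this is excluded by Theorem~\ref{thm:eff}(b) below, whose proof does not use the present theorem.
\end{proof}

\subsection{Learning with fewer samples than antennas}
\label{sec:few}

Whatever the value of $N$, a polynomial of degree $S$ in $W$ can be estimated without bias from $S$ samples.
Let $T_{S+1}$ be the Chebyshev polynomial of degree $S+1$, and set
\[
q(x)=T_{S+1}\Bigl(\frac{\Lambda+1-2x}{\Lambda-1}\Bigr),\qquad
p(x)=\frac{q(0)-q(x)}{(q(0)-1)\,x}=\sum_{j=0}^Sp_jx^j.
\]
Since $|q|\leq1$ on $[1,\Lambda]$, we have $1\leq xp(x)\leq\kappa$ there, with
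\begin{equation}
\label{eq:kappa}
\kappa=\frac{q(0)+1}{q(0)-1}=\coth^2\bigl((S+1)\artanh\Lambda^{-1/2}\bigr).
\end{equation}
The second equality follows from $(\Lambda+1)/(\Lambda-1)=\cosh(2\artanh\Lambda^{-1/2})$.
The \emph{Chebyshev feedback} $\hat P$ is the Hermitian part of
\begin{equation}
\label{eq:Cheb}
p_0I+\sum\nolimits_{j=1}^Sp_j\,(y_1y_1^\dag)\cdots(y_jy_j^\dag).
\end{equation}
Given the state, it has mean $p(W)$ and second moment at most $C$.
Hence $\cA^*\hat P$ is an unbiased estimate of the tuple $U(X)$ with components $U_k(X)=\ex[H_k^\dag p(W(X))H_k]$, and
\begin{equation}
\label{eq:sandwich}
\kappa^{-1}U_k(X)\preceq V_k(X)\preceq U_k(X).
\end{equation}
For large arrays, this information gives the best possible guarantee.

\begin{theorem}
\label{thm:eff}
Let $S\geq1$, $\Lambda>1$ and
\[
\rho=\frac1M+\Bigl(1-\frac1M\Bigr)\tanh^2\bigl((S+1)\artanh\Lambda^{-1/2}\bigr).
\]
\begin{enumerate}
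\item[(a)] For every $N$, $\eff\geq\rho$. Moreover, $\eff\to\rho$ as $N\to\infty$.
\item[(b)] If $S<N$, then $\eff<1$. Moreover, for fixed $S<N$, $\eff\to1/M$ as $\Lambda\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
The uniform profile $X_k=I/M_k$ dominates $X^*/M$, so it achieves at least $R^*/M$ with no observations.
Thus, without a fixed bound on the dynamic range, $N-1$ samples per block guarantee no more than none at all.
\end{remark}

The proof has two parts.
For achievability, we solve the linearized problem exactly and then apply a fixed point theorem.
For the converse, we construct different laws of $\Sigma$ that give the same law of $Z$.
We begin with the linearized problem.

\begin{lemma}
\label{lem:robust}
Let $G_0\succeq0$ be an $m\times m$ matrix, and let $\kappa\geq1$.
There is a matrix $X\succeq0$ of unit trace such that
\[
\tr(GX)\geq\Bigl[\frac1\kappa+\Bigl(1-\frac1\kappa\Bigr)\frac1m\Bigr]\lambda_{\max}(G)
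\qquad\text{whenever }G_0\preceq G\preceq\kappa G_0.
\]
\end{lemma}

\begin{proof}
Adding $\epsilon I$ to both $G_0$ and $G$ preserves the hypothesis.
By compactness, we may therefore assume $G_0\succ0$, and we choose a basis in which $G_0=\diag(1/h_1,\dots,1/h_m)$.
The normalized matrices $G/\lambda_{\max}(G)$ form a compact set $\mathcal G$.
Apply the minimax theorem to diagonal $X$ and the convex hull of $\mathcal G$.
It then suffices to show that, for every finitely supported random $G\in\mathcal G$,
\begin{equation}
\label{eq:dual}
\lambda:=\max_j\ex G_{jj}\geq\frac1\kappa+\Bigl(1-\frac1\kappa\Bigr)\frac1m.
\end{equation}

Each $G\in\mathcal G$ satisfies $G\preceq I$ and $cG_0\preceq G\preceq\kappa cG_0$ for some $c>0$, and $Gu=u$ for some unit vector $u$.
We claim that there is a probability vector $a$ with
\begin{equation}
\label{eq:claim}
G_{jj}\geq a_j+(1-a_j)\,c/h_j\quad\text{for all }j,
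\qquad\langle a,h\rangle\leq\kappa c.
\end{equation}
The matrix $D=I-cG_0$ is diagonal, with entries $D_j=1-c/h_j\geq0$.
If some $D_j$ vanishes, take $a=e_j$.
Otherwise, let $z=Du/\sqrt{u^\dag Du}$ and $a_j=|z_j|^2/D_j$, so that $\sum_ja_j=1$.
Since $(G-cG_0)u=Du$, the Cauchy--Schwarz inequality for the form $G-cG_0$ gives
\[
zz^\dag\preceq G-cG_0\preceq(\kappa-1)cG_0.
\]
The diagonal of the left inequality gives the first part of \eqref{eq:claim}.
The two inequalities together give $\langle a,h\rangle-c=z^\dag G_0^{-1}z\leq(\kappa-1)c$, which is the second part.

Now define
\[
\pi=\ex a,\qquad\cL=\ex[\diag(a)-aa^\top],\qquad\Pi=\mathbf 1\pi^\top+\cL.
\]
Then $0\preceq\cL\preceq I$ and $\cL\mathbf1=0$.
The entries of $\Pi$ are $\Pi_{ji}=\ex[(1-a_j)a_i]+\pi_j1_{\{i=j\}}\geq0$, so $\Pi$ is a stochastic matrix.
Substituting $c\geq\langle a,h\rangle/\kappa$ in \eqref{eq:claim} and taking expectations, we get
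\begin{equation}
\label{eq:chain}
\lambda\geq\Bigl(1-\frac1\kappa\Bigr)\pi_j+\frac1\kappa\frac{(\Pi h)_j}{h_j}\qquad\text{for all }j.
\end{equation}
Let $\sigma$ be a stationary distribution of $\Pi$.
By Jensen's inequality,
\[
\log\sum\nolimits_j\sigma_j(\Pi h)_j/h_j\geq\sum\nolimits_{j,i}\sigma_j\Pi_{ji}\log(h_i/h_j)=0.
\]
Stationarity also reads $\pi=(I-\cL)\sigma$, so
\[
\langle\sigma,\pi\rangle=\|\pi\|^2+\langle\cL\sigma,(I-\cL)\sigma\rangle\geq\|\pi\|^2\geq1/m.
\]
Averaging \eqref{eq:chain} with the weights $\sigma_j$ proves \eqref{eq:dual}.
\end{proof}

\begin{proposition}
\label{prop:achieve}
For all $S$ and $N$, $\eff\geq\rho$.
\end{proposition}

\begin{proof}
For $X\in\cX$ and a positive-semidefinite tuple $U$, define
\[
\Gamma(X,U)=\sum\nolimits_k\max\bigl\{\rho\lambda_{\max}(G)-\tr(GX_k):\kappa^{-1}U_k\preceq G\preceq U_k\bigr\}.
\]
The matrices in the $k$-th maximum are those of the form $U_k^{1/2}AU_k^{1/2}$ with $\kappa^{-1}I\preceq A\preceq I$.
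So $\Gamma$ is jointly continuous, and it is convex in $X$.
By Lemma~\ref{lem:robust} and $M_k\leq M$, the set $\{X'\in\cX:\Gamma(X',U(X))\leq0\}$ is nonempty for each $X$.
This correspondence has convex values and a closed graph.
Kakutani's theorem therefore gives a profile $X^\circ$ with $\Gamma(X^\circ,U(X^\circ))\leq0$.
On the other hand, \eqref{eq:concave} and \eqref{eq:sandwich} give
\begin{equation}
\label{eq:certificate}
\rho R^*-R(X)\leq\Gamma(X,U(X))\qquad\text{for all }X\in\cX.
\end{equation}

Fix a dense sequence in $\cX$, and let $J=\lfloor n^{1/3}\rfloor$.
Play each of its first $J$ points for $J^2$ blocks.
At each point, average the estimates $\cA^*\hat P$ and project onto the positive-semidefinite tuples to obtain $\hat U(X)$.
Output the point that minimizes $\Gamma(X,\hat U(X))$.
The largest of the $J$ squared errors $\|\hat U(X)-U(X)\|^2$ has expectation at most $C/J$.
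Moreover, $\Gamma$ is uniformly continuous on bounded sets, and the points played come arbitrarily close to $X^\circ$.
Hence the positive part of $\Gamma(\hat X_n,U(\hat X_n))$ tends to $0$ in probability.
It is bounded, so the claim follows from \eqref{eq:certificate}.
\end{proof}

For the converse, call two laws $\nu_0,\nu_1$ of $N_0\times N_0$ covariance matrices \emph{indistinguishable} if they induce the same law of $Z\in\C^{N_0\times S}$.
Write $\theta_i=\ex_{\nu_i}(\Sigma^{-1})_{11}$.

\begin{lemma}
\label{lem:reduction}
Suppose that $\nu_0,\nu_1$ are indistinguishable and supported on matrices with spectra in $[1,\Lambda']$, where $\Lambda'<\Lambda$.
Then, for all $N\geq N_0$,
\[
\eff\leq\frac1M+\Bigl(1-\frac1M\Bigr)\frac{\theta_0}{\theta_1}.
\]
\end{lemma}

\begin{proof}
Pad $\Sigma$ with an identity block, and fix $0<a\leq\Lambda-\Lambda'$.
Let $H_1=\sqrt a\,e_1e_J^\top$, with $J$ uniform on $\{1,\dots,M\}$, and let the other channels vanish.
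For $i=1,\dots,M$, define $\mu_i\in\cP$ by drawing $\Sigma$ from $\nu_1$ if $J=i$ and from $\nu_0$ otherwise.
The law of $(H,Z)$, and hence of $\hat X_n$, does not depend on $i$.

For $x\in[0,1]$ we have $x\log(1+a)\leq\log(1+ax)\leq ax$.
So the rate $R_i$ under $\mu_i$ satisfies
\[
R_i(X)\leq\frac aM\bigl[\theta_0+(\theta_1-\theta_0)(X_1)_{ii}\bigr],
\qquad R_i^*\geq\frac{\theta_1\log(1+a)}M.
\]
Averaging over $i$ gives $\eff\cdot\,\theta_1\log(1+a)\leq a[\theta_0+(\theta_1-\theta_0)/M]$.
Now let $a\to0$.
\end{proof}

To construct such pairs, take nodes $1\leq x_0<\dots<x_{S+1}$ and weights $w_j$ proportional to $\prod_{i\neq j}|x_j-x_i|^{-1}$.
Define two linear forms in $z=(z_0,\dots,z_{S+1})$ by
\[
\ell_0(z)=\sum\nolimits_{j\text{ even}}w_jz_j,\qquad\ell_1(z)=\sum\nolimits_{j\text{ odd}}w_jz_j,
\]
and write $\ell_i[f]=\ell_i(f(x_0),\dots,f(x_{S+1}))$.
The difference $\ell_0[f]-\ell_1[f]$ is a multiple of the divided difference of $f$ of order $S+1$.
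Therefore
\begin{equation}
\label{eq:divided}
\ell_0[f]=\ell_1[f]\qquad\text{for every polynomial $f$ of degree at most $S$.}
\end{equation}
We scale the weights so that $\ell_0[1]=\ell_1[1]=1$.

For $\beta\in\N^{S+2}$, let $\Sigma_\beta$ be a Hermitian matrix of size $|\beta|=\sum_j\beta_j$ that has eigenvalue $x_j$ with multiplicity $\beta_j$ and Haar-distributed eigenvectors.
Let $\prob_\beta$ be the corresponding law of $Z$.
By unitary invariance,
\begin{equation}
\label{eq:mean}
\ex\,\Sigma_\beta^{-1}=\Bigl(\frac1{|\beta|}\sum\nolimits_j\frac{\beta_j}{x_j}\Bigr)I.
\end{equation}
The next lemma describes ways of deleting eigenvalues from a common list that $S$ samples cannot tell apart.

\begin{lemma}
\label{lem:deletion}
Let $F(z)=\sum_\alpha F_\alpha z^\alpha$ be a nonzero real homogeneous polynomial of degree less than $|\beta|$.
Suppose that $F$ is divisible by $\ell_0-\ell_1$, and that $\alpha\leq\beta$ componentwise whenever $F_\alpha\neq0$.
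Let $\nu_0$ and $\nu_1$ be the laws of $\Sigma_{\beta-\alpha}$ when $\alpha$ is drawn proportionally to the positive and negative parts of $F_\alpha$, respectively.
Then $\nu_0$ and $\nu_1$ are indistinguishable.
\end{lemma}

\begin{proof}
Since $F(1,\dots,1)=0$, the two parts have the same mass.
So we must show that $\sum_\alpha F_\alpha\prob_{\beta-\alpha}=0$.
This signed measure is invariant under left multiplication by unitary matrices, and the orbit of $Z$ is determined by $Z^\dag Z$.
It thus suffices to show that its image under $Z\mapsto Z^\dag Z$ has vanishing Laplace transform.

Fix an $S\times S$ matrix $A\succeq0$, and let $f(x)=\det(I+xA)$.
In the eigenbasis of $\Sigma$, the rows of $Z$ are independent Gaussian vectors.
Hence $\exp(-\tr(AZ^\dag Z))$ has mean $\prod_jf(x_j)^{\alpha_j-\beta_j}$ under $\prob_{\beta-\alpha}$.
The Laplace transform at $A$ is therefore
\[
F\bigl(f(x_0),\dots,f(x_{S+1})\bigr)\prod\nolimits_jf(x_j)^{-\beta_j}.
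\]
It vanishes by \eqref{eq:divided}, because $f$ has degree at most $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Proposition~\ref{prop:achieve} gives $\eff\geq\rho\geq1/M$, so only upper bounds remain.
Fix $\Lambda'\in(1,\Lambda)$, and define $\tilde q,\tilde p,\tilde\kappa$ like $q,p,\kappa$ with $\Lambda'$ in place of $\Lambda$.
Take as nodes the $S+2$ points of $[1,\Lambda']$ at which $\tilde q(x_j)=(-1)^j$.
Then $x_j\tilde p(x_j)$ equals $1$ for even $j$ and $\tilde\kappa$ for odd $j$.
Applying \eqref{eq:divided} to $\tilde p$, we get
\begin{equation}
\label{eq:ratio}
\ell_0[1/x]=\tilde\kappa\,\ell_1[1/x].
\end{equation}

\emph{Part (b).}
Apply Lemma~\ref{lem:deletion} with $\beta=(1,\dots,1)$ and $F=\ell_0-\ell_1$.
Then $N_0=S+1$, and \eqref{eq:mean} gives
\[
N_0\theta_i=\sum\nolimits_j1/x_j-\ell_i[1/x].
\]
By \eqref{eq:ratio}, $\theta_0<\theta_1$, so Lemma~\ref{lem:reduction} gives $\eff<1$ for $N>S$.

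For the limit, use the same $\beta$ and $F$ with the nodes $1,T,L,2L,\dots,SL$, where $1<T<L$.
As $L\to\infty$, the first two unscaled weights are of order $L^{-S}$ and the others are of order $L^{-S-1}$.
Thus $w_0,w_1\to1$, so $N_0\theta_0\to1/T$ and $N_0\theta_1\to1$.
Lemma~\ref{lem:reduction} applies whenever $\Lambda>SL$, and $T$ is arbitrary.
Hence $\eff\to1/M$ as $\Lambda\to\infty$.

\emph{Part (a).}
Return to the nodes of \eqref{eq:ratio}.
We now delete $m$ eigenvalues from a list of about $2m$.
Let $\beta_j=\lceil mw_j+m^{2/3}\rceil$, and consider the identity
\[
\ell_0^m-\ell_1^m=(\ell_0-\ell_1)\sum\nolimits_{i=0}^{m-1}\ell_0^i\ell_1^{m-1-i}.
\]
In the sum on the right, discard every monomial $z^\alpha$ with $\alpha_j\geq\beta_j$ for some $j$, and call the resulting product $F$.
Then $F$ is divisible by $\ell_0-\ell_1$, and all its exponents are at most $\beta$.

The coefficients of $\ell_0^i\ell_1^{m-1-i}$ form a probability law.
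Under it, each $\alpha_j$ is binomial with at most $m$ trials and success probability $w_j$.
By Hoeffding's inequality, the total discarded mass is at most $m(S+2)e^{-2m^{1/3}}$.
So the coefficient vectors of $F$ and $\ell_0^m-\ell_1^m$ differ by $o(1)$ in total variation as $m\to\infty$.
Since $\ell_0^m$ and $\ell_1^m$ have no monomial in common, $F\neq0$ for large $m$.
Its normalized positive and negative parts are within $o(1)$ of the multinomial laws given by $\ell_0^m$ and $\ell_1^m$.

Lemma~\ref{lem:deletion} now gives an indistinguishable pair in dimension $N_0=|\beta|-m=m+o(m)$.
Under $\nu_0$, the mean of $(\beta_j-\alpha_j)/m$ tends to $0$ for even $j$ and to $w_j$ for odd $j$.
Under $\nu_1$, the parities are exchanged.
By \eqref{eq:mean}, $\theta_0\to\ell_1[1/x]$ and $\theta_1\to\ell_0[1/x]$.
Lemma~\ref{lem:reduction} and \eqref{eq:ratio} then yield
\[
\limsup_{N\to\infty}\eff\leq\frac1M+\Bigl(1-\frac1M\Bigr)\frac1{\tilde\kappa}.
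\]
Letting $\Lambda'\uparrow\Lambda$ completes the proof.
\end{proof}

\begin{remark}
The laws in Lemma~\ref{lem:reduction} correlate the channel with the interference.
However, the limit in (a) and the inequality $\eff<1$ also hold when the channel is constant and known.

For (a), let $N\geq MN_0$.
Under $\mu_i$, give $\Sigma$ independent diagonal blocks, the $i$-th with law $\nu_1$ and the other $M-1$ with law $\nu_0$.
Connect antenna $j$ to the first coordinate of block $j$ with gain $\sqrt a$.
The proof of Lemma~\ref{lem:reduction} then applies, using $\log\det(I+A)\leq\tr A$.

For $\eff<1$ at any $N>S$, take the first pair of part (b) and $H_1=\sqrt a\,(e_1e_1^\top+e_2e_2^\top)$.
Let $J$ be uniform on $\{1,2\}$, and draw $\Sigma'$ from $\nu_1$ if $J=i$ and from $\nu_0$ otherwise.
Form $\Sigma$ by multiplying row and column $3-J$ of $\Sigma'$ by $s$, where $1<s^2<\Lambda/\Lambda'$.
The law of $Z$ does not depend on $i\in\{1,2\}$.
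The matrix $\ex\Sigma^{-1}$ is diagonal, with entry $(\theta_1+\theta_0/s^2)/2$ in position $i$ and the smaller entry $(\theta_0+\theta_1/s^2)/2$ in position $3-i$.
The same averaging argument gives $\eff<1$.
\end{remark}

\section{Applications to Wireless Networks}
\label{sec:applications}

\subsection{Distributed implementation}

The learners of Section~\ref{sec:results} are centralized.
Both feedback matrices can also be used in the distributed scheme of \cite{GM}.
After block $n$, the receiver broadcasts a matrix $\hat P(n)$ computed from that block's samples alone.
Starting from $Y_k(1)=0$, user $k$ sets
\begin{equation}
\label{eq:DXL}
\tag{DXL}
\begin{aligned}
X_k(n)&=\exp(Y_k(n))/\tr\exp(Y_k(n)),\\
Y_k(n+1)&=(1-\tau\gamma_n)Y_k(n)+\gamma_nH_k(n)^\dag\hat P(n)H_k(n),
\end{aligned}
\end{equation}
where $\tau>0$ is the discount parameter.
Let $h(X)=\sum_k\tr(X_k\log X_k)$ and $h_0=\sum_k\log M_k$.
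Let $X_\tau$ be the unique maximizer of $R-\tau h$ on $\cX$.
Since $-h_0\leq h\leq0$, we have $R(X_\tau)\geq R^*-\tau h_0$.

\begin{theorem}
\label{thm:DXL}
Let $\mu\in\cP$.
Assume that $0<\tau\gamma_n\leq1/2$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2\log n<\infty$.
\begin{enumerate}
\item[(a)] If $S\geq N$ and $\hat P(n)$ is the Laguerre feedback \eqref{eq:Laguerre} of degree $\lceil2\Lambda\log(n+1)\rceil$, then $X(n)\to X_\tau$ almost surely.
\item[(b)] For any $S$, if $\hat P(n)$ is the Chebyshev feedback \eqref{eq:Cheb}, then the average $\hat X_n=\sum_{t\leq n}\gamma_tX(t)/\sum_{t\leq n}\gamma_t$ satisfies
\[
\liminf\nolimits_n\ex R(\hat X_n)\geq(R^*-\tau h_0)/\kappa.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
By Theorem~\ref{thm:eff}, the condition $S\geq N$ in (a) cannot be weakened.
Likewise, $1/\kappa$ is the largest factor that any method can guarantee for all antenna numbers.
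\end{remark}

\begin{proof}
We use the relative entropy argument familiar from matrix exponential learning \cite{MM}.
Let $h^*(Y)=\sum_k\log\tr\exp Y_k$, whose gradient is the map $Y\mapsto X$ in \eqref{eq:DXL}.
For $\bar X\in\cX$, let $\Psi(Y)=h(\bar X)+h^*(Y)-\langle Y,\bar X\rangle$.
This is the sum of the quantum relative entropies of $\bar X_k$ with respect to $X_k$.
By the quantum Pinsker inequality, $\Psi(Y)\geq\frac12\|X-\bar X\|^2$ and $h$ is $1$-strongly convex.
So $\Psi$ is convex, and its gradient $X-\bar X$ is $1$-Lipschitz.

Write $\hat V=\cA^*\hat P$.
For any tuple $\bar Y$, one step of \eqref{eq:DXL} can be written as
\[
Y^+=(1-\tau\gamma)\Bigl[Y+\frac\gamma{1-\tau\gamma}(\hat V-\tau\bar Y)\Bigr]+\tau\gamma\bar Y.
\]
Convexity, smoothness and $\tau\gamma\leq1/2$ then give
\begin{equation}
\label{eq:step}
\Psi(Y^+)\leq(1-\tau\gamma)\Psi(Y)+\gamma\langle X-\bar X,\hat V-\tau\bar Y\rangle
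+\gamma^2\|\hat V-\tau\bar Y\|^2+\tau\gamma\Psi(\bar Y).
\end{equation}

For (a), take $\bar X=X_\tau$ and $\bar Y=V(X_\tau)/\tau$.
Optimality of $X_\tau$ gives $\Psi(\bar Y)=0$, and concavity gives $\langle X-X_\tau,V(X)-V(X_\tau)\rangle\leq0$.
Put $\Psi_n=\Psi(Y(n))$.
By Lemma~\ref{lem:feedback}, the conditional expectation of $\Psi_{n+1}$ given the first $n-1$ blocks is at most
\[
(1-\tau\gamma_n)\Psi_n+C\gamma_nn^{-2}+C\gamma_n^2\log(n+1).
\]
The last two terms are summable.
By the Robbins--Siegmund theorem \cite{RS}, almost surely $\Psi_n$ converges and $\sum_n\gamma_n\Psi_n<\infty$.
Hence $\Psi_n\to0$, and so $X(n)\to X_\tau$.

For (b), take $\bar X=X^*$ and $\bar Y=0$, so that $\Psi(\bar Y)\leq h_0$.
By \eqref{eq:sandwich} and \eqref{eq:concave},
\[
\langle U(X),X^*-X\rangle\geq\langle V(X),X^*-\kappa X\rangle\geq R^*-\kappa R(X).
\]
Taking expectations in \eqref{eq:step} and summing, we obtain
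\[
\sum_{t\leq n}\gamma_t\bigl(R^*-\kappa\,\ex R(X(t))\bigr)
\leq h_0+C\sum_{t\leq n}\gamma_t^2+\tau h_0\sum_{t\leq n}\gamma_t.
\]
Divide by $\sum_{t\leq n}\gamma_t$ and use the concavity of $R$.
\end{proof}

\subsection{Sample budgets for large arrays}

By Theorem~\ref{thm:eff}(a), the infimum of $\eff$ over $N$ is $\rho$.
Solving $\rho\geq1-\varepsilon$ for $S$ gives the exact number of samples needed for a given accuracy.

\begin{corollary}
Let $0<\varepsilon<1-1/M$.
Then $\eff\geq1-\varepsilon$ for every number of receive antennas if and only if
\[
S+1\geq\frac{\arcosh\sqrt{(1-1/M)/\varepsilon}}{\artanh\Lambda^{-1/2}}.
\]
\end{corollary}

For large $\Lambda$ and small $\varepsilon$, the threshold is about $\frac12\sqrt\Lambda\log(1/\varepsilon)$.
For example, take four-antenna users and a dynamic range of $20$~dB, so that $\Lambda=100$.
Then $28$ samples per block guarantee $99\%$ of the sum capacity for an array of any size, and $27$ do not.
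This is a long-run statement: the variance of \eqref{eq:Cheb} grows quickly with $N$ and $S$, so the number of blocks needed may be very large.

\section{Conclusions}

We have determined how the number of samples per fading block limits the learning of transmit covariances.
The sum capacity can be learned exactly when there are at least as many samples as receive antennas, and discounted exponential learning comes arbitrarily close to it at this threshold.
One further sample improves the optimal gap from $(\log n)/n$ to $(\log\log n)/n$, and a second improves it to $1/n$.
With fewer samples, the fraction of capacity that can be guaranteed for arbitrarily large arrays is given by Theorem~\ref{thm:eff}.

These are worst-case results for independent blocks and a known dynamic range, and the extremal laws for the efficiency have a low signal-to-noise ratio.
We have not determined the efficiency at each finite $N>S$, or the dependence of the constants in Theorem~\ref{thm:rates} on the dimensions.
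We also do not know whether a fully distributed scheme attains the minimax rates.

\end{document}
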